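# EFXr Orientations of Edges and Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orientation gives every indivisible item to an agent for whom it is relevant. It is EFXr if envy disappears upon removing any item that is relevant to the envious agent. For monotone valuations, such orientations are known to exist when the items are the edges of a multigraph, and when they are the inner faces of a plane graph whose inner faces are triangles. We ask whether both kinds of items can be allocated together, and show that they can. An EFXr orientation exists for every plane graph with one item on each face and any number of items on each edge, provided that no two faces have three common vertices. This includes all 3-connected planar graphs. The same holds for polyhedral maps on any surface, and for any multigraph with one further item that is relevant to everybody. For arbitrary plane graphs we obtain envy-freeness up to any two relevant items. The algorithm is fixed-parameter tractable in the maximum number of items shared by two agents. Without structural assumptions, deciding whether an EFXr orientation exists is NP-complete, even if each item is relevant to at most three agents.

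## 1 Introduction

Envy-freeness up to any good (EFX) is a demanding notion of fairness for indivisible items. Under monotone valuations it can be unattainable already for three agents (Akrami et al., 2026). When it is attainable, it may require waste. Christodoulou et al. (2023) showed that, if the agents are the vertices of a graph and the items are its edges, then every EFX allocation may have to give some edge to an agent who has no use for it. In other words, an EFX *orientation* need not exist.

Deligkas, Eiben, Goldsmith and Korchemna (2024) proposed a relaxation called EFXr, in which only the items relevant to the envious agent are candidates for removal. They proved that EFXr orientations exist for monotone valuations in two settings. If the items are the edges of a multigraph, every pair of agents can divide its common edges by cut-and-choose. If the items are the inner faces of a plane graph, all of them triangles, the faces can be distributed so that nobody finds two relevant items in another bundle.

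It is natural to have both kinds of items at once. Neighboring districts, say, may have many assets along each border, and a facility at each point where several districts meet. However, the two constructions do not combine. Take a triangle whose face is an item $f$, and put two items $c,d$ on its edge $ij$. Let the additive values of $f,c,d$ be $1,2,2$ for agent $i$ and $3,1,1$ for agent $j$. Once $f$ is given to $i$, there is no EFXr way to divide $c$ and $d$. If $i$ gets one of them, $j$ objects, and otherwise $i$ objects. Moreover, a face interacts with all of its edges, and an edge with both of its faces, so the instance does not split into independent parts.

Does an EFXr orientation still exist when there are items on both the edges and the faces? We answer this question for triangulations and for a much larger class.

### 1.1 Our contribution

We call an instance *flat* if its agent–item incidence graph avoids one particular kind of $K_{3,3}$ minor. All planar incidence graphs are flat, and so are all multigraph instances. Our main result is that **every flat instance with monotone valuations in which any two items have at most two agents in common admits an EFXr orientation** (Theorem 1). If the second condition is dropped, the same algorithm leaves only one kind of violation: the envious agent finds exactly two relevant items in the envied bundle, and these items have at least three agents in common.

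Consequently, EFXr orientations exist for the edges and faces of every plane graph in which no two faces have three common vertices (Corollary 1). They also exist for polyhedral maps on any surface, and for the union of any multigraph with a hypergraph whose hyperedges pairwise meet in at most one agent (Corollary 2). Both existence results of Deligkas et al. mentioned above are special cases. For arbitrary plane graphs we obtain envy-freeness up to any two relevant items; we do not settle exact EFXr for them.

The proof has two ingredients. The first is a splitting lemma for two agents, in which up to two of their common items already have fixed owners. The example above shows that such a split can be impossible. It becomes possible once one agent is guaranteed the best value that she could have obtained from the other in a two-agent division. The second ingredient is a recursion on the incidence graph in which each call has to deliver such a guarantee to only one agent.

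We complement this by showing that flatness cannot be dropped from Theorem 1, and that deciding existence is NP-complete when each item is relevant to at most three agents (Theorem 2).

### 1.2 Related Work

The closest work is the appendix of Deligkas et al. (2024), which defines EFXr and proves the two results above. Their multigraph result comes from a gluing lemma for instances in which items with different agent lists have at most one agent in common. An edge and a face containing it have two agents in common, so that lemma does not apply here. We know of no later existence result for EFXr orientations under general monotone valuations that allows both kinds of items. For additive valuations, EFXr is the original definition of EFX by Caragiannis et al. (2019).

Work on orientations has mostly allowed irrelevant items to be removed too. Under that definition, existence fails on $K_4$ and is NP-complete to decide (Christodoulou et al., 2023). Zeng and Mehta (2024) relate existence to the chromatic number. Filos-Ratsikas et al. (2026) show that it can fail on graphs even when $k$ items are removed.

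Another line of work keeps the stronger definition but lets agents receive irrelevant items. EFX allocations exist on multigraphs for cancelable valuations (Afshinmehr et al., 2026), and on hypergraphs of girth at least four for monotone valuations (Lianeas et al., 2026). If any two agents share at most one item, there is an allocation that is envy-free up to any two goods (Kaviani et al., 2024; Kakatelis et al., 2026). These results do not produce orientations and are incomparable with ours.

We use two standard tools: cut-and-choose for two agents (Plaut and Roughgarden, 2020), and inclusion-minimal envied sets (Chaudhury et al., 2021).

## 2 Preliminaries

There is a set $N$ of $n$ agents and a set $A$ of $m$ items. Every agent $i$ has a monotone valuation $V_i$ with $V_i(\emptyset)=0$, accessed by value queries. For a monotone set function $V$ we write
$$V^-(X)=\max_{a\in X}V(X\setminus\{a\}),\qquad V^-(\emptyset)=-\infty .$$
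The function $V^-$ is monotone, and $V^-\le V$.

**Relevant items.** An item $a$ is *relevant* to $i$ if $V_i(X\setminus\{a\})<V_i(X)$ for some $X$. The set $A_i$ of these items is the *list* of $i$. The lists are part of the input, and every item is on at least one list. Agents $i$ and $j$ *share* the items in $A_i\cap A_j$, and we put $q=\max_{i\ne j}|A_i\cap A_j|$.

**Orientations.** An *orientation* is a partition $\pi=(\pi_i)_{i\in N}$ of $A$ into possibly empty bundles with $\pi_i\subseteq A_i$. Since irrelevant items do not affect values, EFXr can be stated as follows.

**Definition 1 (EFXr).** An orientation $\pi$ is *envy-free up to any relevant item* if $V_i^-(\pi_j\cap A_i)\le V_i(\pi_i)$ for all agents $i\ne j$.

**Incidence graphs.** The *incidence graph* $B$ is the bipartite graph that joins every agent to the items on her list. Two distinct items form a *crowded pair* if they have at least three common neighbors in $B$.

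**Definition 2 (Flat instances).** A *tripod* consists of two agents, three items that they share, and a connected subgraph of $B$ that avoids these five vertices and contains a neighbor of each of the three items. An instance, or its incidence graph, is *flat* if it has no tripod.

Subgraphs of flat graphs are flat. We will use two sufficient conditions for flatness.

**Observation 1.** *An instance is flat if $B$ is planar. It is also flat if every two agents share at most two items that are relevant to some third agent.*

*Proof.* Contracting the connected subgraph of a tripod gives a $K_{3,3}$ minor. Also, each of the three items of a tripod is adjacent to a third agent. ∎

## 3 EFXr orientations for monotone valuations

We first note that instances with $q\le2$ are easy. This covers the triangulated instances of Deligkas et al., which have items on the faces only.

**Observation 2.** *If $q\le 2$, an EFXr orientation exists and can be found in polynomial time.*

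*Proof.* In the order $1,\dots,n$, every agent picks her most valuable remaining relevant item, if there is one. Each leftover item goes to the last agent to whom it is relevant. A violation from $i$ towards $j$ requires $|\pi_j\cap A_i|=2$. One of these two items is a leftover, so $i<j$. Both items were therefore available when $i$ picked, and she prefers neither to her bundle. ∎

The difficulty arises when two agents share more items, some of which also matter to other agents. Our main result handles this situation.

**Theorem 1.** *Every flat instance with monotone valuations has an orientation $\pi$ such that, for all agents $i\ne j$,*
$$V_i^-(\pi_j\cap A_i)\le V_i(\pi_i)\qquad\text{or}\qquad \pi_j\cap A_i\text{ is a crowded pair.}$$
*In particular, every flat instance without crowded pairs has an EFXr orientation. The orientation can be computed in time $2^q\cdot(n+m)^{O(1)}$.*

We derive the applications before giving the proof.

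### 3.1 Plane graphs

Let $G$ be a graph embedded in a surface. In an *edge–face instance* on $G$, the agents are the vertices. Every edge carries any number of items, relevant only to its endpoints. Every face carries at most one item, relevant only to vertices on its boundary.

**Corollary 1.** *Consider an edge–face instance with monotone valuations on a plane graph $G$.*

1. *If no two faces that carry items have three common vertices, an EFXr orientation exists.*
2. *In any case, there is an orientation with $V_i(\pi_i)\ge V_i(\pi_j\setminus\{a,b\})$ for all $i\ne j$ and all distinct $a,b\in\pi_j\cap A_i$.*

*Proof.* Draw each face item inside its face, and draw the items of each edge side by side along that edge. This shows that $B$ is planar, so Theorem 1 applies. A crowded pair must consist of two face items, which proves the first part. For the second, note that if $\pi_j\cap A_i$ is a crowded pair, removing both of its items leaves nothing relevant to $i$. ∎

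The first part applies whenever $G$ is simple and 3-connected, since two faces then meet in at most a vertex or an edge. It also applies to simple plane graphs with triangular inner faces, when the outer face carries no item.

### 3.2 Other surfaces and multigraphs

A map on a closed surface is *polyhedral* if its graph is simple, its faces are discs bounded by cycles, and any two faces that meet do so in a single vertex or a single edge. Call an item *wide* if it is relevant to at least three agents.

**Corollary 2.** *For monotone valuations, an EFXr orientation exists if every two agents share at most two wide items and every three agents share at most one item. This includes:*

1. *every edge–face instance on a polyhedral map, on any closed surface;*
2. *every multigraph instance extended by wide items that pairwise have at most one agent in common, for example by one item that is relevant to all agents.*

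*Proof.* The first assumption gives flatness by Observation 1, and the second excludes crowded pairs. In a polyhedral map, two faces have at most two common vertices. Two faces through the same two vertices both contain the edge between them, and an edge lies on only two faces. Thus both assumptions hold in the first case. In the second case, two agents share at most one wide item, which again gives both assumptions. ∎

### 3.3 Splitting the items of two agents

In the next lemma, two agents with valuations $u$ and $v$ divide a set $S$. The items of $C$ already belong to the first agent, those of $D$ belong to the second, and those of $E$ are still free. The first agent is assured of the value $\gamma$, whatever the division.

**Lemma 1.** *Let $S$ be the disjoint union of $C$, $D$ and $E$, where $|C|+|D|\le2$. Let $u,v$ be monotone functions on the subsets of $S$, and let $\gamma$ be a number such that*
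$$u(W)>\gamma\ \Longrightarrow\ v^-(W)>v(S\setminus W)\qquad\text{for all }W\subseteq S. \tag{1}$$
*Then there is a set $Y$ with $D\subseteq Y\subseteq D\cup E$ such that $u^-(Y)\le\gamma$, and*
$$S\setminus Y=C\qquad\text{or}\qquad v^-(S\setminus Y)\le v(Y).$$

*Proof.* Call $W$ *large* if $u(W)>\gamma$. By (1) and monotonicity, every large set has at least two items.

If $D\cup E$ is not large, take $Y=D\cup E$. If some inclusion-minimal large set $W\subseteq D\cup E$ contains $D$, take $Y=W$. Then $u^-(Y)\le\gamma$ by minimality, and $v(S\setminus Y)<v(Y)$ by (1).

Assume that neither case applies. Then $D\neq\emptyset$. Also, $D$ is not large, since it would then be a minimal large set. Among the sets $Y$ with $D\subseteq Y\subseteq D\cup E$ that are not large, choose one that maximizes $v(Y)$ and, subject to that, $|Y|$. Clearly $u^-(Y)\le\gamma$. Put $y=v(Y)$ and $X=E\setminus Y$. We have to show that $v^-(C\cup X)\le y$.

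Call $M\subseteq E$ *critical* if it is inclusion-minimal such that $D\cup M$ is large. The choice of $Y$ has two consequences.

- (a) For every $x\in X$, the set $Y\cup\{x\}$ is large, so $(Y\cap E)\cup\{x\}$ contains a critical set.
- (b) If $T\subseteq E$ and $v(T)>y$, then $D\cup T$ is large, so $T$ contains a critical set.

Let $M$ be critical, and let $W\subseteq D\cup M$ be a minimal large set. The minimality of $M$ gives $M\subseteq W$, and by assumption $D\not\subseteq W$. Hence either $W=M$, or $|D|=2$ and $W$ consists of $M$ and one item of $D$. By (1), some $z\in W$ satisfies $v(S\setminus W)<v(W\setminus\{z\})$. If $z\in M$, then $W\setminus\{z\}$ is contained in $D\cup(M\setminus\{z\})$, which is not large, so $v(W\setminus\{z\})\le y$. If $z\notin M$, then $W\setminus\{z\}=M$. Therefore every critical set $M$ satisfies
$$v(E\setminus M)<\max\{y,v(M)\}, \tag{2}$$
$$v(S\setminus M)<y\quad\text{if }|D|=1. \tag{3}$$

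Suppose now that $T=(C\cup X)\setminus\{x\}$ has $v(T)>y$ for some $x\in C\cup X$.

**Case 1: $C=\emptyset$.** By (a), there is a critical set $M$ disjoint from $T$. By (b), there is a critical set $M'\subseteq T$. Applying (2) to $M$ gives $y<v(T)<\max\{y,v(M)\}$. Hence
$$v(M)>v(T)\ge\max\{y,v(M')\}.$$
But $M\subseteq E\setminus M'$, so applying (2) to $M'$ gives $v(M)<\max\{y,v(M')\}$, a contradiction.

**Case 2: $|C|=|D|=1$.** If $x\in X$, then (a) gives a critical set $M$ disjoint from $T$, and (3) gives $v(T)<y$, a contradiction. If $x\in C$, then $T=X$, and (b) gives a critical set $M\subseteq X$. Now $Y\subseteq S\setminus M$, so (3) gives $y<y$, again a contradiction. ∎

### 3.4 Proof of Theorem 1

For the induction we use slightly more general instances. The lists $A_i$ are arbitrary sets that cover the items, and $V_i$ is any monotone function on the subsets of $A_i$. We require neither that $V_i(\emptyset)=0$ nor that the listed items are relevant. Orientations and incidence graphs are defined from the lists as before. When items are deleted, lists and valuations are restricted to the remaining items.

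Fix a family $\mathcal X$ of pairs of items. An incidence graph is *$\mathcal X$-flat* if it is flat and all its crowded pairs lie in $\mathcal X$. This property is preserved by taking subgraphs and by adding isolated agents.

Agent $i$ *accepts* a set $X\subseteq A_i$ under an orientation $\pi$ if $X\in\mathcal X$ or $V_i^-(X)\le V_i(\pi_i)$. She accepts every set of at most one item, and every subset of a set that she accepts. Acceptance is preserved when her own value increases. We call $\pi$ *fair* if $i$ accepts $\pi_j\cap A_i$ for all $i\ne j$.

**Definition 3 (Deals).** Let $s\ne t$ be agents. A set $Z\subseteq A_s\cap A_t$ is a *deal of $s$ with $t$* if
$$V_t^-(Z)\le V_t\big((A_s\cap A_t)\setminus Z\big).$$

For a set $O$ of items, let $B+O$ be the graph obtained from $B$ by adding a *dummy* agent with list $O$. The dummy has no valuation and never receives items. It only records that the graph has room for such a vertex.

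**Lemma 2.** *Let $s$ be an agent of an instance with incidence graph $B$, and let $O\subseteq A_s$ be such that $B+O$ is $\mathcal X$-flat. Let $\gamma$ be the maximum of $V_s(O)$ and of the values $V_s(Z)$ over all deals $Z$ of $s$. Then there is a fair orientation $\pi$ with $V_s(\pi_s)\ge\gamma$.*

*Proof.* We use induction on the number of agents, not counting the dummy.

If some deal $Z$ of $s$ has value $\gamma$, let $t$ be the other agent of this deal and put $B^*=B$. Otherwise put $Z=O$, let $t$ be the dummy, and put $B^*=B+O$. In both cases $B^*$ is $\mathcal X$-flat, $Z\subseteq A_s\cap A_t$, and $V_s(Z)=\gamma$.

For an agent $k\ne s$ of $B^*$, write $S_k=A_s\cap A_k$. A *$k$-piece* is a component of $B^*-(\{s,k\}\cup S_k)$ that contains an agent. A piece is *removable* if it does not contain $t$.

**No removable piece.** Every agent other than $s$ and $t$ lies in a $t$-piece, and all $t$-pieces are removable. So if there is no removable piece, $s$ and $t$ are the only agents of $B^*$. If $t$ is the dummy, give everything to $s$.

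Otherwise, give each item outside $S_t$ to its only agent. If $V_s^-(S_t\setminus Z)\le\gamma$, give $Z$ to $s$ and $S_t\setminus Z$ to $t$. If not, let $W\subseteq S_t\setminus Z$ be inclusion-minimal with $V_s(W)>\gamma$. Then $V_s^-(W)\le\gamma$. Since $W$ is not a deal, $V_t(W)>V_t(S_t\setminus W)$. Give $W$ to $t$, and give $S_t\setminus W\supseteq Z$ to $s$. In each case the orientation is fair and $s$ has value at least $\gamma$.

**A smallest removable piece.** From now on, let $K$ be a removable piece with the fewest vertices, over all choices of $k$, and fix $k$ such that $K$ is a $k$-piece. Let $P$ be the set of items of $S_k$ that have a neighbor in $K$. Flatness gives $|P|\le 2$. By the definition of a piece, the agents in $K$ are adjacent only to items in $K\cup P$, and the items in $K$ are adjacent only to agents in $K\cup\{s,k\}$.

For an agent $j\in K$, let $E_j$ be the set of items whose neighbors in $B^*$ are exactly $s$ and $j$. These items are not in $P$, so they lie in $K$.

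**Claim 1.** *Every agent $j\in K$ satisfies $|S_j\setminus E_j|\le2$.*

*Proof of the Claim.* Suppose not, and let $K_0$ be the $j$-piece containing $k$. By flatness, at most two items of $S_j$ have a neighbor in $K_0$. So some item $a\in S_j\setminus E_j$ has none. In particular $a$ is not adjacent to $k$, and hence $a\in K$. Since $a\notin E_j$, it has a neighbor $j'\notin\{s,j,k\}$, and $j'\in K$.

Let $K'$ be the $j$-piece containing $j'$. Then $K'\ne K_0$, so $K'$ contains neither $k$ nor any item adjacent to $k$. It does not contain $s$ either. Thus $K'$ is a connected subgraph of $B^*-(\{s,k\}\cup S_k)$ that meets $K$, and so $K'\subseteq K\setminus\{j\}$. This is a smaller removable piece, a contradiction. ∎

We construct the orientation in three steps.

**Step 1: the items outside $K$.** Let $I_1$ be the instance obtained by deleting the agents and items of $K$. Every remaining item is still on a list, because $P\subseteq A_s$.

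No item of $S_t$ is deleted. For $k=t$ this holds by definition, and for $k\ne t$ an item of $S_t$ in $K$ would force $t\in K$. So if $t$ is a real agent, $Z$ is still a deal of $s$ in $I_1$, and we apply induction to $s$ and the empty set. If $t$ is the dummy, we apply induction to $s$ and $O$. Either way we obtain a fair orientation $\sigma$ of $I_1$ with
$$V_s(\sigma_s)\ge\gamma. \tag{4}$$

**Step 2: the items of $K$ outside the sets $E_j$.** Let $I_2$ consist of the agents of $K$ and those items of $K$ that lie in no $E_j$. Each such item is on the list of an agent of $K$, since $K$ is connected and contains an agent. If $k$ is the dummy, apply induction to any agent of $I_2$ and the empty set, and let $\tau$ be the resulting fair orientation.

If $k$ is a real agent, we also put $k$ and the items of $F=P\cap\sigma_k$ into $I_2$. There, $k$ has the valuation
$$V_k'(X)=V_k\big(X\cup(\sigma_k\setminus F)\big).$$
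The incidence graph of $I_2$, extended by a dummy with list $F$, is isomorphic to a subgraph of $B^*$, with $s$ in the role of the dummy. Moreover, $I_2$ has fewer agents than the given instance, as it does not contain $s$. Induction, applied to $k$ and $F$, gives a fair orientation $\tau$ of $I_2$ with
$$V'_k(\tau_k)\ge V'_k(F)=V_k(\sigma_k). \tag{5}$$
Thus $k$ may lose items of $F$ to agents of $K$, but she loses no value.

**Step 3: the sets $E_j$.** For every agent $j\in K$, let
$$C_j=\sigma_s\cap A_j,\qquad D_j=\tau_j\cap A_s,\qquad R_j=C_j\cup D_j\cup E_j .$$
The sets $C_j$ and $D_j$ are disjoint subsets of $S_j\setminus E_j$, so $|C_j|+|D_j|\le2$ by Claim 1. A set $W\subseteq R_j$ with $V_s(W)>\gamma$ is not a deal of $s$ with $j$. Hence
$$V_j^-(W)>V_j(S_j\setminus W)\ge V_j(R_j\setminus W).$$
This is condition (1). Let $Y_j$ be the set given by Lemma 1 for $C_j,D_j,E_j$, with $u=V_s$ and $v=V_j$.

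**The orientation.** Put
$$\pi_s=\sigma_s\cup\bigcup_{j\in K}(E_j\setminus Y_j),\qquad \pi_j=\tau_j\cup Y_j\quad(j\in K).$$
If $k$ is real, put $\pi_k=(\sigma_k\setminus F)\cup\tau_k$. Every other agent $i$ keeps $\pi_i=\sigma_i$. Each item is allocated exactly once, to an agent who lists it, and $V_s(\pi_s)\ge\gamma$ by (4). It remains to check fairness for every pair of real agents.

*Two agents $i,i'$ outside $K$.* They share no item of $K$, because such an item would belong to $S_k$. Hence $\pi_{i'}\cap A_i\subseteq\sigma_{i'}\cap A_i$. Also $V_i(\pi_i)\ge V_i(\sigma_i)$, which for $i=k$ is (5). Since $\sigma$ is fair, $i$ accepts $\pi_{i'}\cap A_i$.

*Two agents $i,i'$ of $I_2$.* The items of $E_j$ are listed only by $s$ and $j$, and no agent of $K$ lists an item of $\sigma_k\setminus F$. Hence $\pi_{i'}\cap A_i=\tau_{i'}\cap A_i$, a set that $i$ accepts under $\tau$. If $i\in K$, she still accepts it, since $\pi_i\supseteq\tau_i$. If $i=k$, she accepts it because $V_k\le V_k'$ on the sets concerned and $V_k(\pi_k)=V'_k(\tau_k)$.

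*An agent $j\in K$ and an agent $i\notin K\cup\{s,k\}$.* Here $A_i\cap A_j\subseteq P$. If they share two items, these items are adjacent to $s$, $k$ and $j$, so they form a pair in $\mathcal X$. Thus both agents accept every subset of $A_i\cap A_j$.

*The agent $s$ and an agent $j\in K$.* We have $\pi_j\cap A_s=Y_j$ and $\pi_s\cap A_j=R_j\setminus Y_j$. Agent $s$ accepts $Y_j$, because $V_s^-(Y_j)\le\gamma$. For agent $j$, Lemma 1 leaves two possibilities. The first is that $V_j^-(R_j\setminus Y_j)\le V_j(Y_j)\le V_j(\pi_j)$. The second is that $R_j\setminus Y_j=C_j\subseteq P\cap A_j$. As in the previous case, this set has at most one item or belongs to $\mathcal X$. Either way $j$ accepts it.

This proves Lemma 2. ∎

To obtain the orientation of Theorem 1, let $\mathcal X$ be the family of crowded pairs of the given instance, and apply Lemma 2 to any agent and $O=\emptyset$.

**Running time.** A call with $n$ agents makes at most two recursive calls. Their numbers of agents satisfy $1\le n_1,n_2\le n-1$ and $n_1+n_2\le n+1$. A call with one agent does not recurse, so by induction there are at most $4n-5$ calls for $n\ge2$. Within a call, the pieces are found in polynomial time. The value $\gamma$, the two-agent division and the sets $Y_j$ are found by enumerating the subsets of sets of size at most $q$. Finally, a query to a modified valuation is one query to an original valuation, with a fixed set of items added. The total time is $2^q\cdot(n+m)^{O(1)}$, which completes the proof of Theorem 1. ∎

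An exponential dependence on $q$ is unavoidable with value queries. Plaut and Roughgarden (2020) prove an exponential lower bound for finding an EFX allocation between two agents to whom all items are relevant. Such instances are flat and have no crowded pairs.

## 4 Instances that are not flat

We use the following result of Akrami et al. (2026, Section 3.1 and Theorem 3.4).

> There is an instance $J$ with three agents and eight items that has no EFX allocation. Its valuations are monotone, take values in $\{0,\dots,7\}$, and give every single item the value $1$.

All items of $J$ are relevant to all agents, so $J$ has no EFXr orientation. It does not even have an orientation as in Theorem 1. Indeed, a violation of EFXr towards a two-item bundle means that the envious agent has no item. The third agent then has six items, and there is also a violation towards her bundle. So flatness cannot be dropped from Theorem 1.

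If every item is relevant to at most two agents, an EFXr orientation always exists. With three agents per item, the instance $J$ yields hardness.

**Theorem 2.** *Deciding whether an EFXr orientation exists is NP-complete for monotone valuations given as tables over the subsets of the lists. This holds even if every item is relevant to at most three agents and every agent has at most 14 relevant items.*

*Proof.* Membership in NP is immediate. We reduce from 3-Dimensional Matching. The input consists of disjoint sets $X,Y,Z$ of equal size and a set $T\subseteq X\times Y\times Z$. The question is whether some triples of $T$ cover every element exactly once. The problem is NP-complete even if every element lies in at least one and at most three triples (Garey and Johnson, 1979).

For each $x\in X$, take a separate copy of $J$, with agents $x_1,x_2,x_3$. Add the elements of $Y\cup Z$ as items. Agent $x_1$ values a bundle at $8$ if it contains a pair $\{y,z\}$ with $(x,y,z)\in T$. In all other cases, an agent values a bundle as in her copy of $J$, ignoring the items outside that copy. These valuations are monotone and satisfy the stated bounds.

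Given a perfect matching, give each $x_1$ the pair matched to $x$. Let $x_2$ and $x_3$ divide the eight items of their copy in an EFX way, which is possible for two agents (Plaut and Roughgarden, 2020). Agent $x_1$ has her maximum value, and all items relevant to $x_2$ or $x_3$ are held by these two agents. The orientation is therefore EFXr.

Conversely, consider an EFXr orientation. The items of every copy stay with the agents of that copy. If some $x_1$ holds no pair $\{y,z\}$ with $(x,y,z)\in T$, the orientation induces an EFX allocation of her copy of $J$, which is impossible. So every $x_1$ holds such a pair. These pairs are disjoint and give a perfect matching. ∎

## 5 Discussion and Open Problems

We have shown that, under monotone valuations, items on edges and items on faces can be oriented together in an EFXr way. This holds for plane graphs in which no two faces have three common vertices, and for all polyhedral maps. Two questions remain, one for each hypothesis of the EFXr statement in Theorem 1.

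Does every instance with a planar incidence graph have an EFXr orientation? Theorem 1 leaves only violations in which an agent envies one item of a crowded pair. Excluding these seems to require guarantees for several agents at once, whereas Lemma 2 gives a guarantee to one.

Does an EFXr orientation exist whenever any two items have at most two agents in common, even if the instance is not flat? By Theorem 2, "two" could not be replaced by "three". A proof would need a new ingredient, because Lemma 1 fails with three fixed items. To see this, take $C=\{f\}$, $D=\{g,h\}$, $E=\{c\}$ and $\gamma=0$. Let $u$ be the indicator of containing $\{g,c\}$, and let $v$ be the indicator of containing $c$. Condition (1) holds, but neither placement of $c$ satisfies the conclusion.
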